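\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\X}{\mathrm{X}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\hh}{\mathbf{h}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\cmt}{\medskip\noindent{\bf Comment.} }

\title{Three Deterministic Algorithms Suffice For Tight $\ell_2$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A least squares fit to $\X\in\R^{n\times d}$ and $\yy\in\R^n$ is tight if its loss is within a factor $1+d/n$ of optimal. Gittens and Magdon-Ismail throw out about $\sqrt n$ random points, labels unread, and stay tight in expectation. A deterministic algorithm may have to read every label. We ask how many deterministic algorithms it takes so that, \emph{for every $\yy$}, one of them is tight. Three suffice to throw out $\Omega(\sqrt{nd})$ points, the optimal order for ordinary regression on the remaining data. Two throw out polynomially many. With reweighting, $O(1/\delta)$ throw out $n^{1-\delta}d^{\delta}$. Any constant number of non-adaptive algorithms is stuck at $O(d)$. Open question: Can a constant number throw out $\Omega(n)$?
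\end{abstract}

\section{Introduction}

Skipping labels is a gamble. An adversary who knows which labels we will skip can put the whole signal there. The standard defense is to have many sets we might skip, and to draw one at random. We show that three ways of choosing the set already leave the adversary no labeling that defeats them all.

Let $\X\in\R^{n\times d}$ be known, let $\yy\in\R^n$ be hidden, and let $\ww_*$ minimize $\norm{\X\ww-\yy}^2$. Gittens and Magdon-Ismail~\cite{GM} argue that the right accuracy to demand is the statistical error of $\ww_*$ itself. Following them, call $\ww$ \emph{tight} if
\begin{equation}\label{eq:tight}
\norm{\X\ww-\yy}^2\le(1+d/n)\norm{\X\ww_*-\yy}^2 .
\end{equation}
They throw out a random set of $n/(d+\sqrt n)$ rows, run ordinary regression on the rest, and get \eqref{eq:tight} in expectation. They also point out that a deterministic choice saves at most $d$ labels. Their algorithm is a mixture of a huge number of deterministic ones. How many are really needed?

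A \emph{plan} is a deterministic algorithm that knows $\X$, reads labels one at a time, and outputs weights. It may use the labels it has read to decide which to read next. If it does not, it is \emph{oblivious}. A plan \emph{throws out $k$ points} if it leaves at least $k$ labels unread on every $\yy$. A \emph{menu} of $s$ plans is \emph{tight} if, for every $\yy\in\R^n$, the output of at least one plan satisfies \eqref{eq:tight}.
\begin{quote}
\emph{How small can a tight menu be, if every plan in it throws out $k$ points?}
\end{quote}
Equivalently, whoever holds the labels sends a hint of $\log_2 s$ bits, and a learner without coins must then be tight with certainty.

\medskip\noindent
{\bf Notation.} The matrix $\X$ has rank $d$, and $\nu=n/d$. All upper bounds assume that $\nu$ exceeds a large absolute constant. The columns of $\U\in\R^{n\times d}$ are an orthonormal basis for the range of $\X$, and $\uu_i\tp$ is the $i$th row of $\U$. A subscript $A\subseteq[n]$ selects rows, and $\PP_A=\U_A\U_A\tp$ is the partial projection. The optimal residual is $\rr=\yy-\X\ww_*$. The \emph{excess} of $\ww$ is $\norm{\X(\ww-\ww_*)}^2$, so $\ww$ is tight exactly when its excess is at most $\norm{\rr}^2/\nu$. Ordinary regression means unweighted least squares, with the minimum norm solution in case of ties. The letter $c$ denotes positive absolute constants.

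\subsection{Coins, Labels and Hints}

Earlier work on choosing rows falls into three groups.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item {\bf Choose at random, without the labels.} Volume sampling gives a $(d+1)$-approximation from $d$ labels~\cite{DW}. Chen and Price~\cite{CP} get $1+\epsilon$ from $O(d/\epsilon)$ labels, and Dolbeault and Chkifa~\cite{DC} bring the leading constant to one as $\epsilon\to0$. These bounds save nothing at $\epsilon=d/n$, which is the regime of~\cite{GM}.
\item {\bf Choose deterministically, without the labels.} With $m\ge2d$ rows, the best worst-case approximation ratio is $\Theta(n/m)$~\cite[Theorems 12 and 13]{BDM}.
\item {\bf Choose after seeing all the labels.} This gives deterministic weighted coresets~\cite{BDM}, and is the subject of data selection~\cite{HMSY}. Borodow~\cite{Bo} measures how much the labels help an unweighted selector. Here the selector may name any set of rows, so the menu is unrestricted.
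\end{enumerate}
A tight menu lies between (b) and (c), and we know of no earlier study of it. The model is that of decision trees with help bits, due to Nisan, Rudich and Saks~\cite{NRS}. Our plans resemble players in a hat guessing game, since each sees what the others must guess. Such games have been used to derandomize auctions~\cite{AFG}, in one case through the Lov\'asz local lemma~\cite{BNW}. Those results draw their strength from having many players. Pairs of strategies that read each other's part of a sequence, with one of the two sure to succeed, appear in algorithmic randomness~\cite{MSU}. We need the following tools.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item A reduction from tight regression to leaving one unimportant item unread.
\item A theorem that two decision trees can avoid a constant fraction of marked items, in the sense that one of them always leaves an unmarked item unread. This is the core of the paper.
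\item A way to replace the number of marks by roughly its square root, at the cost of one bit. It uses the tournaments of Sch\"utte and Erd\H os~\cite{Er}.
\end{enumerate}

\noindent
{\bf Lower Bounds.} Appendix~\ref{app:lower} proves three simple worst-case limits. If a coin picks among $s$ plans and \eqref{eq:tight} must hold in expectation, then $k\le(s-1)d$. In particular, one plan can throw out nothing. If a hint picks among $s$ oblivious plans, then $k\le3s^3d$. If the fit is ordinary regression, then $k\le2\sqrt{nd}$, even when the rows are chosen with full knowledge of $\yy$.

\subsection{Our results}

The first two limits say that neither adaptivity nor a short hint is worth much alone. Together they are worth a great deal. For every $\X$ we construct the following tight menus.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
Plans & Points thrown out & Fit & \\ \hline
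$2$ & $\Omega\big(n^{1/4}d^{3/4}/\sqrt{\ln\nu}\big)$ & ordinary & Theorem~\ref{thm:two}\\
$3$ & $\Omega(\sqrt{nd})$ & ordinary & Theorem~\ref{thm:three}\\
at most $6/\delta$ & $n^{1-\delta}d^{\delta}$, for $0<\delta<1$ and $\nu\ge\nu_0(\delta)$ & reweighted & Theorem~\ref{thm:many}\\
$O(\ln\nu)$ & $n/(\ln\nu)^{O(1)}$ & reweighted & Theorem~\ref{thm:many}
\end{tabular}
\end{center}
The main result is the second line. It uses the same estimator as~\cite{GM}, and its count is larger by a factor $\Omega(\sqrt d)$. For that estimator, three plans do as well as an unrestricted menu, up to a constant. To reach the same count, a coin needs $\Omega(\nu^{1/2})$ plans and an oblivious menu needs $\Omega(\nu^{1/6})$.

The mechanism is that failure carries information. Each plan postpones reading a set of rows, and chooses that set by hashing the labels on its partner's side. To defeat the plan, the adversary must put large residuals into the postponed set. The partner sees these residuals, learns something about the hash value, and so learns something about its own unread labels. The plan that has been attacked less learns enough to escape.

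\medskip\noindent
{\bf Remainder of the paper.} After a short discussion, Section~\ref{sec:two} shows the mechanism with two plans. Sections~\ref{sec:three} and~\ref{sec:game} prove the main result, and Section~\ref{sec:many} goes beyond $\sqrt{nd}$.

\subsection{Discussion}

A hint is a different resource from a coin. Someone with access to the labels has to supply it, and running all the plans may read every label. Our results determine how little that person has to say. They are not practical algorithms. The constant in Theorem~\ref{thm:three} is minuscule, and the reading strategies are tables whose existence we prove by the probabilistic method. The tables do not depend on the entries of $\X$ or $\yy$. Can they be computed in polynomial time?

Two quantitative questions remain. Two plans reach $\Omega(\sqrt{nd})$ if the optimal loss is known up to a constant factor. Do they reach it without that knowledge? And does some constant number of plans reach $\Omega(n)$?

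\section{Reducing Label Complexity With Two Plans}\label{sec:two}

We start with the reduction that all our menus share. Let $\ww_A^-$ be the ordinary regression weights after throwing out the rows $A$, and let $\lambda=\norm{\PP_A}_2\le1/2$. The normal equations give
$\X(\ww_A^--\ww_*)=-\U(\I-\U_A\tp\U_A)^{-1}\U_A\tp\rr_A$,
which is the leave-$A$-out formula of~\cite[Lemma 2.1]{GM}. Therefore
\begin{equation}\label{eq:leave}
\norm{\X(\ww_A^--\ww_*)}^2\le4\lambda\norm{\rr_A}^2 .
\end{equation}
The factor $\lambda$ can be controlled without the labels.

\begin{lemma}\label{lem:blocks}
There are $\lfloor\nu/16\rfloor$ disjoint sets of $d$ rows, called blocks, such that $\norm{\PP_B}_2\le8/\nu$ for every block $B$.
\end{lemma}
\begin{proof}
We use the upper barrier of Batson, Spielman and Srivastava~\cite[Lemma 3.3]{BSS}. For symmetric $\M$ and $\lambda_{\max}(\M)<\beta<\beta'$, let $\Phi_\beta(\M)=\operatorname{trace}(\beta\I-\M)^{-1}$ and
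\[
f(\uu)=\frac{\uu\tp(\beta'\I-\M)^{-2}\uu}{\Phi_\beta(\M)-\Phi_{\beta'}(\M)}+\uu\tp(\beta'\I-\M)^{-1}\uu .
\]
Their lemma says that if $f(\uu)\le1$, then $\lambda_{\max}(\M+\uu\uu\tp)<\beta'$ and $\Phi_{\beta'}(\M+\uu\uu\tp)\le\Phi_\beta(\M)$.

To build a block, start from $\M=0$ and $\beta=4d/n$, so that $\Phi_\beta(\M)=n/4$. At each step take $\beta'=\beta+4/n$. We have $\sum_i\uu_i\uu_i\tp=\I$ and $\Phi_\beta(\M)-\Phi_{\beta'}(\M)\ge(4/n)\operatorname{trace}(\beta'\I-\M)^{-2}$. Hence $\sum_if(\uu_i)\le n/4+n/4$. At least $n/2$ rows are still unused, so one of them has $f(\uu_i)\le1$. Add it to the block, and add $\uu_i\uu_i\tp$ to $\M$. After $d$ steps the barrier is $8d/n$.
\end{proof}

By the triangle inequality for $\U_A\tp\U_A$, a union $A$ of $m$ blocks has $\norm{\PP_A}_2\le8m/\nu\le1/2$. Every plan begins by reading all labels outside the blocks and fitting them by ordinary regression. Call this pilot fit $\ww_0$, and let $\zz=\yy-\X\ww_0$. The \emph{weight} of a set $A$ is $\norm{\zz_A}^2$. A plan can compute it by reading the labels in $A$.

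\begin{lemma}\label{lem:light}
We have $\norm{\zz}^2\le3\norm{\rr}^2$. Further, let $0<t\le\sqrt\nu$ and let $A$ be a union of at most $t/200$ blocks. If $A$ has weight at most $\norm{\zz}^2/t$, then $\ww_A^-$ is tight.
\end{lemma}
\begin{proof}
Write $\zz=\rr+\U\hh$. Then $\norm{\hh}^2$ is the excess of $\ww_0$, which is at most $2\norm{\rr}^2$ by \eqref{eq:leave}. The first claim follows because $\U\tp\rr=\mathbf 0$. For the second, $\lambda=\norm{\PP_A}_2\le t/(25\nu)\le1/(25t)$, so
\[
\norm{\rr_A}^2\le2\norm{\zz_A}^2+2\lambda\norm{\hh}^2\le\frac{6.16}{t}\norm{\rr}^2 .
\]
By \eqref{eq:leave}, the excess is at most $(4\times6.16/25)\norm{\rr}^2/\nu\le\norm{\rr}^2/\nu$.
\end{proof}

It remains to leave a set of small weight unread. Consider two \emph{boards} of $L$ \emph{items} each, where every item has a nonnegative weight. Player $j\in\{1,2\}$ sees all of the other board. It then reads items of board $j$, adaptively, until one is left.

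\begin{lemma}\label{lem:two}
Let $t\ge1$ and $L\ge2$ be integers with $L\ge50t^3\ln^2L$. There are deterministic strategies such that, for all weights, some player leaves an item that is not among the $t$ heaviest on its board. Ties are broken by index.
\end{lemma}
\begin{proof}
Let $\rho=\lceil2t\ln L\rceil+2$. The hypothesis gives $\ln L\ge3$, so $\rho\le3t\ln L$ and $et\rho^2/L\le1/2$. Let $R_1,R_2$ be maps from $t$-subsets to $\rho$-subsets of $[L]$, to be fixed below. Let $T_j$ be the set of the $t$ heaviest items on board $j$.

Player 1 sees $T_2$ and reads everything outside $R_1(T_2)$. Let $a_1,\dots,a_t$ be the heaviest items it has read on its own board, in order. For nonempty $Z\subseteq R_1(T_2)$ with $|Z|\le t$, put
\[
T(Z)=Z\cup\{a_1,\dots,a_{t-|Z|}\}.
\]
This is what $T_1$ would be if its unread part were $Z$. Call $Z$ a \emph{suspect} if $|R_2(T(Z))\cap T_2|\ge|Z|$. Player 1 leaves an item of $R_1(T_2)$ that lies in no suspect. Player 2 is symmetric.

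Let $Z_j=T_j\cap R_j(T_{3-j})$, and say $|Z_1|\le|Z_2|$. Then $Z_1$ is empty or a suspect. In both cases player 1 leaves an item outside $T_1$.

We must choose the maps so that an item in no suspect always exists. Choose all their values independently and uniformly. Condition on $R_1$, and fix $T_2$ and a list $a_1,\dots,a_t$ outside $R_1(T_2)$. Distinct $Z$ give distinct $T(Z)$. So the sets $Z$ are suspects independently, each with probability at most $(t\rho/L)^{|Z|}$. The total size $Y$ of the suspects satisfies
\[
\E[e^Y]\le\exp\Big(\sum_{m\ge1}\rho^m(et\rho/L)^m\Big)\le e .
\]
Thus $Y\ge\rho$ with probability at most $e^{1-\rho}$. There are at most $2L^{2t}$ choices of player, set and list, and $2L^{2t}e^{1-\rho}<1$.
\end{proof}

\begin{theorem}\label{thm:two}
For every $\X$ there is a tight menu of two plans. Each throws out at least $cd\nu^{1/4}/\sqrt{\ln\nu}$ points and runs ordinary regression on the rest.
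\end{theorem}
\begin{proof}
Take $t=\lfloor\nu^{1/4}/(4\sqrt{\ln\nu})\rfloor$ and $L=\lfloor\nu/t\rfloor$, so that $L\ge128t^3\ln^2\nu$. Form two boards of $L$ items, each item a union of $\lfloor t/200\rfloor$ blocks. This uses at most $\nu/100$ blocks. Plan $j$ reads everything off board $j$ and then plays as player $j$ in Lemma~\ref{lem:two}. One plan leaves an item of weight at most $\norm{\zz}^2/t$. It is tight by Lemma~\ref{lem:light}.
\end{proof}

\section{Reducing Label Complexity by $\Omega(\sqrt{nd})$ With Three Plans}\label{sec:three}

To reach $\sqrt{nd}$ we need $t$ proportional to $L$. We get this in the \emph{marking game}. The rules are as before, except that reading an item reveals just one bit, whether it is marked. A player \emph{wins} if the item it leaves is unmarked.

\begin{theorem}\label{thm:game}
There is an absolute constant $p\in(0,1)$ such that, for every power of two $L$, the marking game has deterministic strategies with the following property. Whenever each board has at most $pL$ marks, at least one player wins.
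\end{theorem}

A lone player can be defeated with a single mark. The theorem says that defeating two can take a constant fraction of the board. We prove it in Section~\ref{sec:game}. To apply it, two plans must agree on which weights count as marks, and the third board lets them do so.

\begin{theorem}\label{thm:three}
For every $\X$ there is a tight menu of three plans. Each throws out at least $c\sqrt{nd}$ points and runs ordinary regression on the rest.
\end{theorem}
\begin{proof}
Let $L$ be the largest power of two with $L\le\sqrt\nu$, and let $t=pL$. Form three boards of $L$ items, each item a union of $\lfloor t/200\rfloor$ blocks. This uses at most $3\nu/200$ blocks, and an item has $\Omega(\sqrt{nd})$ rows.

Order the boards by total weight, breaking ties by index. Plan $j$ reads everything off board $j$. It takes the heavier of the other two boards as its \emph{reference}, and the lighter as its \emph{partner}. Let $W$ be the weight of the reference. The plan regards an item as marked if its weight exceeds $W/t$. It plays the marking game on its own board and the partner, with the lower index as player 1, and throws out the item it leaves.

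The plans of the two lighter boards choose the same reference, and choose each other as partners. Each of these boards has weight at most $W$, and so at most $t$ marks. By Theorem~\ref{thm:game}, one of the two plans leaves an item of weight at most $W/t\le\norm{\zz}^2/t$. It is tight by Lemma~\ref{lem:light}.
\end{proof}

\cmt Suppose a number $W$ with $3\norm{\rr}^2\le W=O(\norm{\rr}^2)$ is given. It can replace the reference board. Two plans then suffice, with items smaller by a constant factor.

\section{Winning the Marking Game}\label{sec:game}

We prove Theorem~\ref{thm:game} by using the idea of Lemma~\ref{lem:two} at every scale. The players repeatedly shrink their unread sets at random. If an input looks unusually bad for one player, the other player can recognize it and deal with it directly.

An \emph{input} is a pair $\omega=(T_1,T_2)$ of mark sets, each of size at most $pL$. A player whose observations fit no input may continue arbitrarily. The strategies are at \emph{level $\rho$} if they have been defined up to the moment when $\rho$ items remain unread. At that level, a \emph{position} of a player is a class of inputs on which it has seen the same things. A player sees all of the other board, and so
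\begin{equation}\label{eq:key}
\text{distinct inputs in a position of one player lie in distinct positions of the other.}
\end{equation}
An input is \emph{live} if both players have an unread mark. An input that is not live is won however play continues. The level has \emph{density $\phi$} if every live input has at most $\phi\rho$ unread marks on each board.

A \emph{stage} goes from level $\rho$ to level $\rho'\le\rho/2$, both powers of two. Its \emph{scales} are $2\rho',4\rho',\dots,\rho$. Each position receives an ordering of its unread items, and the last $a$ items form its \emph{$a$-tail}. Let $N_j(\omega,a)$ be the number of marks of $\omega$ in the $a$-tail of its position for player $j$. An \emph{$a$-window} is a class of inputs in one position that agree outside the $a$-tail.

An \emph{assignment} sends some of the live inputs $\omega$ to a pair $(j,a)$ of a player and a scale, subject to $N_j(\omega,a)\le a/4$. Let $K_a$ be the largest number of inputs assigned to $(j,a)$ in one $a$-window of player $j$, over both players and all positions. The \emph{load} of the assignment is $\sum_aK_a$. The first lemma says that a small load can be cleared with almost no harm to other inputs.

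\begin{lemma}\label{lem:detour}
Fix the orderings and an assignment of load at most $K$, where $K\le\rho'/2$ is an integer. The strategies extend to level $\rho'$ so that no assigned input is live, and every input $\omega$ has at most $N_j(\omega,\rho'+K)$ unread marks on board $j$.
\end{lemma}
\begin{proof}
Consider player $j$. An input assigned to $(j,a)$ is \emph{active} if it agrees with all observations so far, it has an unread mark, and all items outside the $a$-tail have been read. If some input is active, the player reads an unread item that is marked in that input. Call this a \emph{detour}. Otherwise it makes a \emph{regular} read, of the first unread item in its ordering. It stops when $\rho'$ items remain.

Let $\omega$ be the true input. A detour to an item unmarked in $\omega$ refutes the input that caused it. All inputs that ever become active at scale $a$ lie in the $a$-window of $\omega$. So detours read at most $K$ unmarked items.

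Suppose $\omega$ is assigned to $(j,a)$. While $\omega$ has an unread mark, no regular read enters the $a$-tail, because $\omega$ would be active at that moment. So the $a$-tail keeps at least $3a/4-K\ge\rho'$ unread unmarked items. Hence the player does not stop until it has read every mark of $\omega$.

Now let $\omega$ be any input, and let $m=N_j(\omega,\rho'+K)$. If the final unread set lies inside the $(\rho'+K)$-tail, it has at most $m$ marks. Otherwise no regular read has entered that tail. Then at least $\rho'-m$ of its $\rho'+K-m$ unmarked items are unread. Again at most $m$ of the $\rho'$ unread items are marked.
\end{proof}

To find good orderings, draw them independently and uniformly. A \emph{test} at a position $v$ is a sum of indicators, one for each live input $\omega\in v$. The indicator of $\omega$ may depend only on the orderings of the two positions containing $\omega$. The test has \emph{strength} $\sigma>0$ if its mean, conditioned on any ordering of $v$, is at most $e^{-\sigma}$.

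\begin{lemma}\label{lem:lll}
Let $D\ge1$. Suppose each position has at most $e^D$ live inputs and at most $e^{2D}$ tests. Then there are orderings for which every test has value at most $6D/\sigma$, where $\sigma$ is its strength.
\end{lemma}
\begin{proof}
Given the ordering of $v$, the indicators in a test at $v$ are independent, by \eqref{eq:key}. So the test reaches an integer $m$ with probability at most $e^{-\sigma m}$. It therefore exceeds $6D/\sigma$ with probability at most $e^{-6D}$. The event that some test at $v$ does so has probability at most $e^{-4D}$.

This event involves at most $e^D+1$ orderings, and each ordering is involved in at most $e^D+1$ such events. The local lemma~\cite{EL,AS} says that events of probability at most $\pi$, each mutually independent of all but $\Delta$ others, can all be avoided if $e\pi(\Delta+1)\le1$. Here $e\cdot e^{-4D}(e^D+1)^2<1$.
\end{proof}

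Let $\mathcal Y$ be a set of live inputs with at most $\phi\rho$ unread marks on each board. Put $\psi=10\sqrt\phi$, and assume $\psi\le1/8$. An input $\omega\in\mathcal Y$ raises an \emph{alarm} if $N_j(\omega,a)>\psi a$ for some player $j$ and scale $a$.

\begin{lemma}\label{lem:alarm}
There is a family of tests, with at most $\rho$ tests per live input in each position, that has the following property. If each has value at most $6D/\sigma$, then the inputs of $\mathcal Y$ that raise an alarm can all be assigned, with load at most $3D/(\psi\rho')$.
\end{lemma}
\begin{proof}
Consider a position of player 1. The other player is symmetric. For each scale $a$ and each live input $\omega_0$ in the position, make a test. It counts the $\omega\in\mathcal Y$ in the $a$-window of $\omega_0$ for which
\begin{equation}\label{eq:test}
N_2(\omega,a)>\psi a\qquad\text{and}\qquad N_2(\omega,a)\ge N_1(\omega,a).
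\end{equation}
Condition on the ordering of the position, and let $m_0=\lfloor\psi a\rfloor+1$. For $m_0\le m\le a$, the window has at most $(ea/m)^m$ inputs with $N_1(\omega,a)\le m$. Each $\omega\in\mathcal Y$ has $N_2(\omega,a)\ge m$ with probability at most $\binom am\phi^m\le(e\phi a/m)^m$. Group the inputs by $m=\max\{N_1(\omega,a),m_0\}$. The mean of the test is at most
\[
\sum_{m\ge m_0}\Big(\frac{e^2\phi a^2}{m^2}\Big)^m\le\sum_{m\ge m_0}\Big(\frac{e^2}{100}\Big)^m\le e^{-2m_0}\le e^{-2\psi a}.
\]
So it has strength $2\psi a$.

If $\omega$ raises an alarm, let $a$ be the largest scale at which it does. Then $a<\rho$, because $\phi\le\psi$. Both players therefore have $N_j(\omega,a)\le N_j(\omega,2a)\le2\psi a\le a/4$. Assign $\omega$ at scale $a$ to a player with the smaller count. It satisfies that player's version of \eqref{eq:test}. Hence $K_a\le3D/(\psi a)$, and summing over the scales gives the load.
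\end{proof}

These lemmas already win the game when the board is not too large compared with the inverse density. Let $\alpha_0$ be a sufficiently small power of $1/16$, and define
\[
\alpha_i=\alpha_0^{2^i},\qquad\rho_i=\alpha_i^{-i/4}.
\]
The $\rho_i$ are powers of two, and $\rho_{i-1}^2=\alpha_i^{1/4}\rho_i$.

\begin{lemma}\label{lem:end}
Suppose the strategies have reached a level $\rho\le\rho_i$ with density $400\alpha_i$, where $\rho$ is a power of two. Then they can be completed so that every input is won.
\end{lemma}
\begin{proof}
Use induction on $i$, and write $\phi=400\alpha_i$. If $\phi\rho<1$, no input is live. This covers $i=0$. If $\rho\le\rho_{i-1}$, the induction hypothesis applies directly. Otherwise run a stage with $\rho'=\rho_{i-1}$.

Let $D=\phi\rho\ln(e/\phi)$. A position has at most $e^D$ live inputs. Also $D\ge\ln(e\rho)$, since $\phi\rho\ge1$. So Lemma~\ref{lem:lll} applies to the tests of Lemma~\ref{lem:alarm}, with $\mathcal Y$ the set of all live inputs. For small $\alpha_0$, the load is at most
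\[
\frac{3D}{\psi\rho'}=0.3\sqrt\phi\,\ln(e/\phi)\,\frac{\rho}{\rho'}\le\frac{\alpha_i^{1/4}\rho_i}{2\rho'}=\frac{\rho'}2 .
\]
Apply Lemma~\ref{lem:detour}. An input that is still live raised no alarm. So it has at most $N_j(\omega,2\rho')\le2\psi\rho'$ unread marks on board $j$. The new density is $2\psi=400\alpha_{i-1}$, and the induction hypothesis finishes the game.
\end{proof}

Each of these stages takes a square root of the density, so we can afford only a constant number of them. To come down from an arbitrary $L$, we must also catch inputs whose density grows only slightly. They are too numerous to recognize at once, but they can be recognized one stage later.

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Put $p=\alpha_{104}^2$ and $\phi_*=20\sqrt{2p}$. Then $\rho_{104}=p^{-13}$ and $\phi_*\le400\alpha_{104}$. By Lemma~\ref{lem:end}, it suffices to reach a level $\rho\le p^{-13}$ with density $\phi_*$.

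For a level $\rho$, let $\rho'$ be the smallest power of two that is at least $\rho^{3/4}$. Define $\rho''$ from $\rho'$ in the same way. An \emph{$m$-subcube} of a position is a class of its inputs that agree outside some set of $m$ unread items. We maintain a number $\theta\in[p,2p]$ and two properties.
\begin{enumerate}[label=(\Alph*),itemsep=0pt]
\item The level has density $\phi_*$.
\item In every $2\rho'$-subcube of a position, at most $\rho^{2/3}$ inputs are live and have more than $\theta\rho$ unread marks on the \emph{other} player's board.
\end{enumerate}
Both hold at level $L$ with $\theta=p$. Suppose they hold at a level $\rho>p^{-13}$. We run a stage to level $\rho'$. Call a live input \emph{light} if it has at most $\theta\rho$ unread marks on each board, and \emph{heavy} otherwise. Let
\[
K=\lfloor2\rho^{2/3}\rfloor\le\rho'/2,\qquad\eta=2\rho^{-1/12}.
\]

\emph{The tests.} Take the tests of Lemma~\ref{lem:alarm} twice, for the light inputs with $\phi=2p$ and for the heavy inputs with $\phi=\phi_*$. Add a test for each $2\rho''$-subcube of each position of each player $j$. It counts the light inputs in the subcube with
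\begin{equation}\label{eq:drift}
N_{3-j}(\omega,\rho'+K)>(\theta+\eta)(\rho'+K).
\end{equation}
By Hoeffding's inequality for sampling without replacement~\cite{Ho}, \eqref{eq:drift} has probability at most $e^{-2\eta^2\rho'}$. Since $\rho\le(\rho')^{4/3}$, we have $2\eta^2\rho'\ge8(\rho')^{7/9}\ge4\rho''$. The subcube has at most $4^{\rho''}$ inputs, so the test has strength $2\rho''$. A position has at most $2^\rho$ inputs, and at most $2\rho2^\rho+3^\rho\le e^{2\rho}$ tests. Fix orderings by Lemma~\ref{lem:lll} with $D=\rho$.

\emph{The assignment.} Assign all inputs that raise an alarm, light or heavy. Both values of $\psi$ are at least $10\sqrt{2p}$, so this has load at most
\[
\frac{6\rho}{10\sqrt{2p}\,\rho'}\le\rho^{1/4}p^{-1/2}\le\rho^{2/3}.
\]
Now take a heavy input that raises no alarm. It has more than $\theta\rho$ unread marks on some board. Assign it at scale $2\rho'$ to the player of the other board. This is allowed because $\psi\le1/4$. A $2\rho'$-window is a $2\rho'$-subcube, so by (B) these inputs add at most $\rho^{2/3}$ to the load. The total load is at most $K$. Apply Lemma~\ref{lem:detour}.

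\emph{The new level.} An input that is still live was light and raised no alarm. It has at most $N_j(\omega,2\rho')\le20\sqrt{2p}\,\rho'$ unread marks on board $j$. This is (A).

For (B), put $\theta'=\theta+4\rho^{-1/12}$, so that $\theta'\rho'\ge(\theta+\eta)(\rho'+K)$. A live input with more than $\theta'\rho'$ unread marks on board $3-j$ must satisfy \eqref{eq:drift}. Each $2\rho''$-subcube of a new position is also a $2\rho''$-subcube of an old one. By its test, the number of such inputs in it is at most
\[
3\rho/\rho''\le3(\rho')^{4/3-3/4}\le(\rho')^{2/3}.
\]

Finally, the stages start at distinct powers of two above $p^{-13}$. So $\theta$ grows in total by at most $4p^{13/12}\sum_{m\ge1}2^{-m/12}\le p$, and it stays in $[p,2p]$.
\end{proof}

\section{Reducing Label Complexity by Nearly $n$}\label{sec:many}

To pass $\sqrt{nd}$ we must change the estimator. We give each item many different ways of being left out, most of which are tight. Each further bit of the hint then narrows down these options.

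Consider two boards with the same number of items, where every item has $q$ numbered \emph{options}. Marks are now placed on options. A \emph{shortlist} keeps $q'\le q$ options of every item.

\begin{lemma}\label{lem:short}
Suppose a board has at most $\nu$ options in all. Let $t,t'$ be positive integers with $t'\ge200tq'/q$ and $(t')^2\ge t\ln\nu$. There is a map $S$ from mark sets to shortlists such that, whenever $|T_1|,|T_2|\le t$,
\[
|S(T_2)\cap T_1|<t'\qquad\text{or}\qquad|S(T_1)\cap T_2|<t' .
\]
\end{lemma}
\begin{proof}
Take $V=8^{t'}$ vertices and give each an independent uniform shortlist. Call a vertex \emph{bad} for $T$ if its shortlist contains at least $t'$ elements of $T$. For $|T|\le t$, this has probability at most
\[
\binom t{t'}(q'/q)^{t'}\le(e/200)^{t'}\le64^{-t'}.
\]
So $T$ has $t'$ or more bad vertices with probability at most $8^{-(t')^2}\le\nu^{-2t}$. There are fewer than $\nu^{2t}$ such sets $T$. Fix the shortlists so that each $T$ has fewer than $t'$ bad vertices.

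There is a tournament on these vertices in which every $t'$ vertices are all beaten by some other vertex. Indeed, as in~\cite{Er}, a random tournament fails with probability at most $V^{t'}(1-2^{-t'})^{V-t'}<1$. Let $S(T)$ be the shortlist of a vertex that beats all the vertices bad for $T$. If both inequalities in the lemma failed, the vertices chosen for $T_1$ and $T_2$ would beat each other.
\end{proof}

\begin{theorem}\label{thm:many}
There is an absolute constant $c>0$ such that the following holds. Let $b\ge1$ be an integer, and suppose that
\[
k=\frac{c\,n}{400^b\,\nu^{1/(2^b+1)}\ln\nu}
\]
is at least $d$. For every $\X$ there is a tight menu of $3\cdot2^b$ plans, each throwing out at least $k$ points.
\end{theorem}

The last two lines of the table follow by taking $b=\lceil\log_2(1/\delta)\rceil$ and $b=\lceil\log_2\log_2\nu\rceil$.

\begin{proof}
\emph{Parameters.} Let $Q$ be the smallest power of two that is at least $2k/d$. For $0\le i\le b$, put
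\[
t_i=200^{i+1}\lceil\ln\nu\rceil\,\lceil Q^{2^{-i}}\rceil .
\]
Put $q_i=\lceil Q^{2^{-i}}\rceil$ for $i<b$, and $q_b=1$. Then $t_{i+1}\ge200t_iq_{i+1}/q_i$ and $t_{i+1}^2\ge t_i\ln\nu$. Let $L$ be the smallest power of two with $pL\ge t_b$. Form three boards of $2^bL$ items, each item a union of $Q$ blocks. Since $Q\le4k/d$, the number of blocks used is
\[
3\cdot2^bLQ\le\frac{4800}p\,400^b(\ln\nu)\,Q^{1+2^{-b}}\le\frac{19200\,c}p\,\nu .
\]
This is at most $\nu/16$ when $c$ is small.

\emph{Options.} Take a $Q\times Q$ Hadamard matrix, and negate rows as needed so that each has at least $Q/2$ entries $-1$. The options of an item $A$ are its rows $\chi$, viewed as signs on the blocks $B$ of $A$. Let $\mathrm D$ be the diagonal matrix with entries $1+\chi(B)$ on the rows of each such $B$, and $1$ elsewhere. The option outputs
\[
\ww=\ww_0+(\X\tp\X)^{-1}\X\tp\mathrm D\zz .
\]
This needs no label from the blocks with $\chi(B)=-1$, which contain at least $Qd/2\ge k$ rows. Since $\X\ww_*=\X\ww_0+\U\U\tp\zz$, the excess is
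\[
\mathcal E(A,\chi)=\Big\|\sum_{B\subseteq A}\chi(B)\,\U_B\tp\zz_B\Big\|^2 .
\]
A plan that has read $A$ can compute this number. Orthogonality of the Hadamard matrix and Lemma~\ref{lem:blocks} give
\begin{equation}\label{eq:parseval}
\sum_\chi\mathcal E(A,\chi)=Q\sum_{B\subseteq A}\norm{\U_B\tp\zz_B}^2\le\frac{8Q}\nu\norm{\zz_A}^2 .
\end{equation}

\emph{Plans.} A plan is named by a board and $b$ bits. It reads everything off its board, and picks a reference of weight $W$ and a partner as in Theorem~\ref{thm:three}. It regards an option as marked if $\mathcal E(A,\chi)>W/(3\nu)$. An unmarked option is tight, because $W\le3\norm{\rr}^2$.

The plan then runs rounds $i=0,\dots,b-1$. In round $i$, its own board and its partner each have $2^{b-i}L$ items, with $q_i$ options per item. The plan reads the partner and applies Lemma~\ref{lem:short}, with parameters $(q_i,q_{i+1},t_i,t_{i+1})$, to the partner's marks. This gives a shortlist for its own board, and it drops all other options. It then splits its own board into two fixed halves. The next bit of its name says which half is its new board. The other half is its new partner.

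After the last round both boards have $L$ items, each with one option. The plan reads its partner and plays the marking game, with the first half as player 1. It outputs the option of the item it leaves, reading only those blocks of that item that have $\chi(B)=1$.

\emph{Correctness.} The plans of the two lighter boards agree on $W$. By \eqref{eq:parseval}, each of these boards has at most $24Q\le t_0$ marks. Suppose two partners enter round $i$ with at most $t_i$ marks each. By Lemma~\ref{lem:short}, one of them keeps fewer than $t_{i+1}$. Its two halves are then partners with at most $t_{i+1}$ marks each. After $b$ rounds, some two plans therefore play the marking game with each other, with at most $t_b\le pL$ marks per board. By Theorem~\ref{thm:game}, one of them outputs an unmarked option.
\end{proof}

\cmt A coin can also drive this estimator. Take $24$ items of $Q=\Theta(\nu)$ blocks, and pick an item and an option uniformly. By \eqref{eq:parseval}, this is tight in expectation and throws out $\Omega(n)$ points obliviously, the count asked for in~\cite{GM}. But it mixes $\Theta(\nu)$ plans. Theorem~\ref{thm:many} comes within a polylogarithmic factor with exponentially fewer.

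\appendix
\section{Lower Bounds}\label{app:lower}

These bounds are benchmarks for the constructions above. Part (a) adapts the standard argument of hiding the signal in unread entries~\cite{BDM,CEG}. Part (b) is the usual counting bound for hat games.

\begin{theorem}
Let $\nu\ge2$ be an integer. For each of the following statements, there is an $\X\in\R^{n\times d}$ for which it holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If a fixed mixture of $s$ plans, each throwing out $k$ points, satisfies \eqref{eq:tight} in expectation for every $\yy$, then $k\le(s-1)d$.
\item If a menu of $s$ oblivious plans, each throwing out $k$ points, is tight, then $k\le3s^3d$.
\item There is a $\yy$ for which $\ww_A^-$ is tight only if $|A|\le2\sqrt{nd}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a) and (b), let $\X$ have $d$ groups of rows, where group $g$ consists of $\nu$ copies of the basis vector $\ee_g$. Assume $k\ge1$ and let $\kappa=\lceil k/d\rceil$. Any $k$ rows include $\kappa$ rows of one group. The indicator vector of these $\kappa$ rows has a projection of squared norm $\kappa^2/\nu$ on the range of $\X$.

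(a) Some plan has probability at least $1/s$. On $\yy=\mathbf0$ it must output $\mathbf0$. Let $\yy$ be the indicator of $\kappa$ rows of one group that it leaves unread in that run. It still outputs $\mathbf0$, with excess $\kappa^2/\nu$, while $\norm{\rr}^2<\kappa$. Hence $\kappa^2/(s\nu)<\kappa/\nu$, and so $\kappa\le s-1$.

(b) Let $\mathbf v_j$ be the indicator of $\kappa$ rows of one group that plan $j$ does not read. Put $\yy=\sum_j\gamma_j\mathbf v_j$, where the $\gamma_j$ are independent and uniform on the $2s$ odd integers between $-2s$ and $2s$. Changing $\gamma_j$ does not affect the output of plan $j$, but it moves $\X\ww_*$ by at least $2\kappa/\sqrt\nu$. So plan $j$ has excess below $\kappa^2/\nu$ with probability at most $1/(2s)$. With probability at least $1/2$, every plan has excess at least $\kappa^2/\nu$. Tightness gives
\[
\kappa^2/2\le\E\norm{\rr}^2\le\E\norm{\yy}^2=s\kappa(4s^2-1)/3 .
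\]
Hence $\kappa\le3s^3$.

(c) Let $m=\nu-1$. Group $g$ now has one long row $\sqrt m\,\ee_g$ with label $0$, and $m$ rows $\ee_g$ with label $2$. Then $\X\tp\X=2m\I$, every entry of $\ww_*$ is $1$, and $\norm{\rr}^2=2md$. Suppose $A$ contains $k_g$ rows of group $g$, and let $w_g$ be the $g$th entry of $\ww_A^-$. If the long row stays, then $|w_g-1|=k_g/(2m-k_g)$. Otherwise $|w_g-1|=1$. In both cases $|w_g-1|\ge k_g/(2m)$. By convexity, the excess divided by $\norm{\rr}^2$ is
\[
\frac1d\sum_g(w_g-1)^2\ge\Big(\frac{|A|}{2md}\Big)^2\ge\frac{|A|^2}{4n^2}.
\]
This is at most $d/n$ only if $|A|\le2\sqrt{nd}$.
\end{proof}

\end{document}
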